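# CVaR Multi-matchings with Independent Discrete Valuations: An Approximation Scheme That Is Tight under ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately a market designer can maximize the conditional value at risk (CVaR) of welfare over integer multi-matchings. Valuations are independent and lie on a fixed scale $\{0,\dots,K\}$, and each agent–item pair is used at most once. At any fixed risk level, a randomized algorithm finds a feasible allocation within absolute error $\varepsilon$ of the best utilitarian CVaR in time $\mathrm{poly}\cdot 2^{O(\log^2(1/\varepsilon))}$. It extends to egalitarian and monotone concave welfare for a fixed number of groups.

We prove that this dependence on $\varepsilon$ is optimal. Under the randomized Exponential Time Hypothesis (ETH), no algorithm runs in time $\mathrm{poly}\cdot 2^{o(\log^2(1/\varepsilon))}$. This holds at every fixed rational risk level, already for binary valuations and perfect matchings with forbidden pairs. Even without forbidden pairs, exact optimization is NP-hard and ETH rules out a fully polynomial approximation scheme. The same results hold for maximizing the probability of reaching a target total value. In particular, the Team Order problem is NP-hard.

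## 1 Introduction

A conference must assign reviewers before it learns which reviews will be useful. A predictive model can supply a success probability for each reviewer–paper pair, and maximizing the expected number of successes is then a network flow problem. A cautious organizer also cares about bad outcomes, both for the whole conference and for each subject area.

Lobo, Payan, Cousins and Zick [1] model this concern by maximizing the CVaR of utilitarian or group egalitarian welfare. Their main experiment uses independent binary valuations, four groups and integer allocations, which they optimize over thousands of sampled valuation matrices. They do not determine the complexity of this integer problem. Can it be solved exactly in polynomial time? If not, what does accuracy cost?

We answer both questions. The problem is NP-hard, and under ETH the logarithm of the extra running time is quadratic in the number of bits of accuracy requested.

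### 1.1 Our Contributions

Throughout, $\mathrm{poly}$ denotes a polynomial in the input length, and

$$T(\varepsilon)=\mathrm{poly}\cdot 2^{O(\log^2(1/\varepsilon))}.$$

Our main result is the lower bound (Theorem 4.1). We show that one tail statistic of a sum of independent binary variables can test $d$ integer equations with $d$-bit coefficients at once, with a gap of $2^{-O(d)}$. It follows that ETH rules out time $\mathrm{poly}\cdot2^{o(\log^2(1/\varepsilon))}$. If all pairs must be allowed, we lose a factor $\log\log(1/\varepsilon)$ in the exponent.

Section 3 gives the matching algorithms, which Table 1 summarizes. They satisfy every constraint exactly. Their utilitarian error is a fraction of one unit of value, however many agents there are.

**Table 1.** Randomized running times for independent valuations, with each pair used at most once. The second and third rows assume a fixed number of groups. Here $\alpha$ is the risk level, and $\Gamma$ bounds the welfare gained when one group's total value rises by one.

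| Objective | Error | Fixed scale $\{0,\dots,K\}$ | Binary valuations |
|---|---|---|---|
| CVaR, utilitarian | $\varepsilon$ | $T(\alpha\varepsilon)$ | $T(\varepsilon)$ |
| CVaR, egalitarian | $\varepsilon/\min_G\lvert G\rvert$ | $T(\alpha\varepsilon)$ | $T(\varepsilon)$ |
| CVaR, monotone concave | $\Gamma\varepsilon$ | $T(\alpha\varepsilon)$ | $T(\alpha\varepsilon)$ |
| Probability of a target total | $\varepsilon$ | $T(\varepsilon)$ | $T(\varepsilon)$, even for relative error |

### 1.2 Related work

Aziz, Gan, Lisowski and Pourmiri [2] study the *Team Order problem*: choose a perfect matching with independent binary outcomes to maximize the probability of enough successes. They give an additive approximation scheme whose polynomial degree grows with $1/\varepsilon$. To our knowledge, both NP-hardness and the existence of a fully polynomial scheme were open. We prove the first, rule out the second under ETH, and obtain relative error in time $T(\varepsilon)$.

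Our algorithms follow an established plan: summarize a distribution by additive data, then solve an exact-weight problem. Li and Deshpande [3] and Li and Yuan [4] use this plan for expected utility. The closest algorithm is De's scheme for stochastic knapsack [5], which is quasi-polynomial in $1/\varepsilon$ for sizes with a common constant-size support. Sparse covers for sums of indicators are due to Daskalakis and Papadimitriou [6]. We take the use of a few logarithmic Fourier coefficients from Diakonikolas, Kane and Stewart [7, 8]. CVaR additionally requires absolute control of expected shortfall when the variance is large, and relative control when $\alpha$ is small.

The quantity $2^{\Theta(\log^2(1/\varepsilon))}$ appears in [7] as the optimal dependence on $\varepsilon$ in the size of a cover. That is a counting statement, and leaves open whether a single objective can be optimized faster than by searching a cover. Theorem 4.1 shows that under ETH it cannot, up to the constant in the exponent.

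## 2 Fair Resource Allocation with Independent Valuations

### 2.1 Allocations and Welfare

We use the model of [1] with pairwise limits in $\{0,1\}$. Let $E$ be the set of allowed agent–item pairs, and let $s=|E|\ge2$. An allocation $a\subseteq E$ is *feasible* if the number of its pairs at each agent and each item lies between given lower and upper bounds. We assume that the set $\mathcal A$ of feasible allocations is nonempty. For numbers $x_e$ indexed by pairs, write $x(a)=\sum_{e\in a}x_e$.

The valuations $\tilde v_e\in\{0,\dots,K\}$ are independent, with rational probabilities given in the input. They are *binary* if $K=1$. Put $S(a)=\sum_{e\in a}\tilde v_e$.

Agents are partitioned into $g$ groups, and $a_G$ consists of the pairs of $a$ whose agent is in $G$. Utilitarian and group egalitarian welfare are

$$\mathrm{USW}(a)=S(a),\qquad \mathrm{GESW}(a)=\min_G \frac{S(a_G)}{|G|}.$$

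### 2.2 Risk-Averse Objectives

For $\alpha\in(0,1)$ we use the Rockafellar–Uryasev formula [9], which is also the one optimized in [1]:

$$\mathrm{CVaR}_\alpha[X]=\max_{b\in\mathbb R}\Big\{b-\frac1\alpha\,\mathbb E(b-X)_+\Big\}.\tag{1}$$

The maximum is attained at a value $b$ of $X$ with $\Pr[X<b]\le\alpha\le\Pr[X\le b]$. For a nonnegative integer variable, integrating the quantile function gives

$$\alpha\,\mathrm{CVaR}_\alpha[X]=\sum_{x\ge0}\big(\alpha-\Pr[X\le x]\big)_+.\tag{2}$$

We also consider the *target probability* $\Pr[S(a)\ge t]$. Accuracy parameters lie in $(0,1/2]$.

**Example 2.1 (Risk Changes the Allocation).** Take two agents and two items. One perfect matching has success probabilities $(0.6,0.6)$, and the other has $(1,0.1)$. The first has the larger mean. By (2), their values of $\mathrm{CVaR}_{0.3}$ are $7/15$ and $1$, so a cautious designer picks the second.

## 3 Approximate Stochastic Welfare Optimization

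### 3.1 A Menu of Allocations

Formula (1) suggests comparing distributions by their expected shortfalls:

$$D(X,Y)=\sup_{b\in\mathbb R}\big|\mathbb E(b-X)_+-\mathbb E(b-Y)_+\big|.$$

In this distance, one integer linear function of an allocation nearly determines the distribution of its value.

**Proposition 3.1 (Additive Signatures).** *Fix $K$. Given $\delta$, in time $T(\delta)$ one can compute $O(\log(1/\delta))$ functions $h:E\to\mathbb Z$ with $|h_e|\le s^{O(1)}2^{O(\log^2(1/\delta))}$ and the following property. For every $a\subseteq E$, one of these functions satisfies*

$$h(a')=h(a)\ \Longrightarrow\ D\big(S(a),S(a')\big)\le\delta\qquad\text{for all }a'\subseteq E.$$

We then find one feasible allocation for every attainable signature.

**Proposition 3.2 (From Signatures to a Menu).** *Suppose we are given at most $H$ integer functions on $E$, with absolute values at most $H$. In randomized time $\mathrm{poly}\cdot(sH)^{O(g)}$ one can compute $\mathcal M\subseteq\mathcal A$ such that the following holds with probability at least $2/3$. For every $a\in\mathcal A$ and every choice of one function $h^G$ per group, some $a'\in\mathcal M$ has $h^G(a'_G)=h^G(a_G)$ for all $G$.*

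This step uses exact-weight bipartite matching [10, 11], and is our only use of randomness. A recent preprint of Du [12] gives a deterministic algorithm for bipartite exact matching. We do not rely on it.

### 3.2 CVaR Allocation for Monotone Concave Welfare

Let $W$ be a nondecreasing concave function of the group totals $S(a_G)$. Assume that at integer totals it has rational values computable in polynomial time, and that raising one total by one increases $W$ by at most $\Gamma$. For GESW we may take $\Gamma=1/\min_G|G|$.

**Theorem 3.3 (CVaR on a Fixed Scale).** *Fix $K$ and $g$. In time $T(\alpha\varepsilon)$ one can find a feasible allocation that, with probability at least $2/3$, maximizes $\mathrm{CVaR}_\alpha[W]$ to within $\Gamma\varepsilon$. For USW the error is $\varepsilon$ and $g$ is unrestricted. The target probability can likewise be maximized to within $\varepsilon$ in time $T(\varepsilon)$.*

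### 3.3 CVaR Allocation at Small Risk Levels

A direct sampler needs about $1/\alpha$ draws to see the relevant tail at all. For binary valuations, exponential tilting removes $\alpha$ from our running time, apart from its encoding length.

**Theorem 3.4 (Binary Valuations).** *Let $K=1$, and let $\alpha$ and $t$ be part of the input. Each of the following can be done over $\mathcal A$ in time $T(\varepsilon)$, with success probability at least $2/3$:*

1. *maximize $\mathrm{CVaR}_\alpha[\mathrm{USW}]$ to within $\varepsilon$;*
2. *for fixed $g$, maximize $\mathrm{CVaR}_\alpha[\mathrm{GESW}]$ to within $\varepsilon/\min_G|G|$;*
3. *maximize $\Pr[S(a)\ge t]$, or minimize $\Pr[S(a)<t]$, to within a factor $1\pm\varepsilon$.*

## 4 Hardness of Stochastic Welfare Optimization

By ETH we mean its randomized form: for some $c>0$, no bounded-error algorithm decides $n$-variable 3-SAT in time $O(2^{cn})$.

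**Theorem 4.1 (The Cost of Accuracy).** *Consider binary valuations, with every agent and item matched exactly once. Let the objective be either $\mathrm{CVaR}_\alpha[\mathrm{USW}]$, for any fixed rational $\alpha\in(0,1)$, or $\Pr[S(a)\ge t]$, with $t$ in the input.*

1. *Exact maximization is NP-hard, even when all pairs are allowed. For the target probability this holds already when $t=3$.*
2. *Under ETH, no algorithm finds an allocation within additive error $\varepsilon$ in time $\mathrm{poly}\cdot2^{o(\log^2(1/\varepsilon))}$.*
3. *Under ETH, even when all pairs are allowed, none does so in time $\mathrm{poly}\cdot2^{o(\log^2(1/\varepsilon)/\log\log(1/\varepsilon))}$. In particular, there is no fully polynomial approximation scheme.*

With one group, GESW is USW divided by the group size. Part 2 therefore also applies to the egalitarian guarantee in Table 1.

The proof works with probability generating polynomials. Independent choices multiply these polynomials, so they add their logarithms. Each objective reads a single coefficient of the product, after multiplication by a fixed series. We perturb the logarithms so that the first-order change in this coefficient vanishes. The second-order change is then proportional to $[z^{2d}]A(z)^2$, where the polynomial $A$ depends linearly on the choices. If the relevant coefficients of $A$ read the same in both directions, this is a sum of squares, and it tests $d$ equations at once.

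**Proposition 4.2 (One Tail Statistic Tests Many Equations).** *Let $r,d,H$ be positive integers and $b=2d+1$. Let $F(S)$ be either $\Pr[S\ge b]$ or $\mathrm{CVaR}_\alpha[S]$ for a fixed rational $\alpha\in(0,1)$. There are an integer $k=O(b)$, rationals $\tau$ and $\varepsilon\ge((2r)^bH)^{-O(1)}$, and rational probabilities $p_1(w),\dots,p_b(w)$ for each $w\in\{-H,\dots,H\}^d$, each computable in time polynomial in $r$, $d$ and $\log H$, with the following properties.*

*Given $w^1,\dots,w^r$, let $S$ be the sum of $k$ fair coins and $rb$ Bernoulli variables with means $p_j(w^i)$, all independent.*

1. *If $\sum_iw^i=0$, then $F(S)\ge\tau-\varepsilon$.*
2. *If $\sum_iw^i\ne0$, then $F(S)\le\tau-3\varepsilon$.*
3. *If at least one summand is omitted, then $F\le\tau-3\varepsilon$. This remains true if each remaining summand $(i,j)$ takes its mean $p_j(w)$ from its own vector $w$.*

## 5 Conclusion

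For independent valuations on a fixed scale and a fixed risk level, utilitarian CVaR can be optimized to absolute error $\varepsilon$ in time $\mathrm{poly}\cdot2^{O(\log^2(1/\varepsilon))}$. Under ETH this exponent is optimal up to a constant factor. The same holds for egalitarian welfare with a fixed number of groups, with error scaled by the smallest group size. We leave open the $\log\log(1/\varepsilon)$ gap when all pairs are allowed, and the exact complexity of the target $t=2$.

## A Limitations

Our algorithms require independence, and the degree of their polynomial factor depends on $K$ and $g$. We have not implemented them and make no claim of practical speed. The hard instances use finely tuned probabilities written in binary, so they do not show that typical reviewer data is difficult.

## B Proofs

### B.1 Proof of Proposition 3.1

Put $V_0=C_0/\delta^2$, $L=C\lceil\log_2(1/\delta)\rceil$ and $\eta=2^{-L}$. Here $C_0$ and then $C$ are sufficiently large integers depending on $K$. Constants in the error estimates depend only on $K$.

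Let $\mu_e$, $\sigma_e^2$ and $m_e$ be the mean, the variance and a mode of $\tilde v_e$. With $\tilde v_e'$ an independent copy, define

$$\rho_e=\Pr[\tilde v_e\ne m_e],\qquad \beta_{e,j}=\Pr[|\tilde v_e-\tilde v'_e|=j],\qquad \varphi_e(\omega)=\mathbb E\,e^{i\omega(\tilde v_e-m_e)}.$$

Write $\varphi_a=\prod_{e\in a}\varphi_e$. We have $2\sigma_e^2=\sum_jj^2\beta_{e,j}\ge2\rho_e/(K+1)$. Hence

$$\rho(a)\le(K+1)\sigma^2(a),\qquad \max_{1\le j\le K}\beta_j(a)\ge2\sigma^2(a)/K^3.\tag{3}$$

Also $|\varphi_e(\omega)|^2=1-\sum_j\beta_{e,j}(1-\cos j\omega)$, so

$$|\varphi_a(\omega)|\le\exp\Big(-\tfrac12\sum_j\beta_j(a)(1-\cos j\omega)\Big).\tag{4}$$

We build one function $h$ for each $j\in\{1,\dots,K\}$ and each power of two $V$ with $1\le V\le2V_0+2$.

**Basic digits.** Consider the following $O(1)$ statistics of $\tilde v_e$: its mode, mean, variance and third central moment, all the numbers $\beta_{e,j'}$, and all the probabilities $\Pr[\tilde v_e-m_e=j']$. For each statistic $x$, record $\lfloor sx_e/\eta\rfloor$. If two sets have equal recorded totals, then $|x(a)-x(a')|\le\eta$. In particular $m(a)=m(a')$.

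**Fourier digits.** Let $M=\lceil C_1(\sqrt{VL}+L)\rceil$, where $C_1=C_1(K)$ is large. Write $\langle y\rangle$ for the distance from $y$ to $\mathbb Z$, and set

$$\Omega=\{2\pi x/M:\ x\in\{0,\dots,M-1\},\ V\langle jx/M\rangle^2\le K^3L\}.$$

Then $|\Omega|=O(L)$. If $V\le L$, this follows from $M=O(L)$. Otherwise $M=O(\sqrt{VL})$, and $x/M$ must lie within $O(\sqrt{L/V})$ of a multiple of $1/j$.

For each $\omega\in\Omega$ we choose $y_e\in\mathbb Z[i]$ so that $\psi_e=\exp(\varphi_e(\omega)-1+\eta y_e)$ satisfies

$$|\psi_e|\le1,\qquad |\psi_e-\varphi_e(\omega)|=O(\sqrt\eta\,\rho_e),\qquad |y_e|=O(L\eta^{-3/2}\rho_e).\tag{5}$$

If $\rho_e\le\sqrt\eta$, take $y_e=0$. This works because $\varphi_e(\omega)-1$ has nonpositive real part and modulus at most $2\rho_e$.

Otherwise, move $\varphi_e(\omega)$ by $O(\eta)$ to a number with modulus in $[\eta,1-4\eta]$. Choose $y_e$ so that the exponent of $\psi_e$ is within $2\eta$ of the principal logarithm of that number. The error is $O(\eta)$ and $|y_e|=O(L/\eta)$, which gives (5). Record the real and imaginary parts of $y_e$.

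**Packing.** Combine the recorded integers into one number $h_e$ in mixed radix. The basic digits are least significant, with a base $O(s^2/\eta)$ exceeding twice the absolute value of every possible total. The Fourier digits use a base $O(LV\eta^{-3/2})$ with the same property for sets of variance at most $V$. Such a base exists by (3) and (5). Thus $|h_e|\le s^{O(1)}2^{O(L^2)}$.

If $h(a)=h(a')$, successive reduction modulo the bases shows that the basic totals agree. If also $\sigma^2(a)\le V-1$, both variances are at most $V$, so the Fourier totals agree too.

**Case 1: $\sigma^2:=\sigma^2(a)\ge V_0$.** Use any of the functions $h$, and suppose $h(a')=h(a)$. Let $\chi,\chi'$ be the characteristic functions of the two centered sums. Since $|x|=\pi^{-1}\int_{\mathbb R}(1-\cos\omega x)\,\omega^{-2}d\omega$ and the means differ by at most $\eta$,

$$D\big(S(a),S(a')\big)\le\eta+\frac1{2\pi}\int_{\mathbb R}\frac{|\chi(\omega)-\chi'(\omega)|}{\omega^2}\,d\omega.$$

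The moduli $|\chi|$ and $|\chi'|$ are $2\pi$-periodic. By (3) and (4), each has integral $O(1/\sigma)$ over a period. So the range $|\omega|\ge1/K$ contributes $O(1/\sigma)$.

For $|\omega|\le1/K$, the centered variable $Z_e=\tilde v_e-\mu_e$ satisfies

$$\log\mathbb E e^{i\omega Z_e}=-\tfrac12\sigma_e^2\omega^2-\tfrac i6\mathbb E[Z_e^3]\,\omega^3+O(\sigma_e^2\omega^4).$$

Summing, $\log\chi$ and $\log\chi'$ differ by $O(\eta\omega^2+\sigma^2\omega^4)$. By (4), both moduli are at most $e^{-\sigma^2\omega^2/6}$. The inequality $|e^x-e^y|\le|x-y|\max(|e^x|,|e^y|)$ shows that this range also contributes $O(1/\sigma)$. The total is at most $\delta$.

**Case 2: $\sigma^2(a)<V_0$.** Let $V$ be the least power of two that is at least $\sigma^2(a)+1$, and let $j$ maximize $\beta_j(a)$. Use the corresponding $h$, and suppose $h(a')=h(a)$.

By (3), both $\beta_j(a)$ and $\beta_j(a')$ are at least $V/K^3-3$. At a grid point $\omega=2\pi x/M$ outside $\Omega$, we have $1-\cos j\omega\ge8K^3L/V$. So (4) bounds both transforms there by $e^{3-4L}\le\eta$.

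At a point of $\Omega$, (3) and (5) put each transform within $O(\sqrt\eta\,V)$ of the corresponding product of the $\psi_e$. The exponents of these two products differ by $O(\eta)$. Indeed, $y(a)=y(a')$, and $\varphi_e(\omega)-1$ is a linear combination of basic statistics with bounded coefficients.

Thus $|\varphi_a-\varphi_{a'}|=O(\sqrt\eta\,V)$ on the whole grid. Since $m(a)=m(a')$, Fourier inversion shows that the two sums give each residue modulo $M$ the same probability up to $O(\sqrt\eta\,V)$.

By Bernstein's inequality, one window of $M$ consecutive integers contains each sum with probability at least $1-\eta$. Their mass functions $P,P'$ therefore satisfy $\|P-P'\|_1=O(MV\sqrt\eta)$. For every 1-Lipschitz function $u$, Cauchy–Schwarz gives

$$|\mathbb Eu(S(a))-\mathbb Eu(S(a'))|\le\sum_x|x-\mu(a)|\,|P(x)-P'(x)|=O\Big(\sqrt{(1+\sigma^2(a))\|P-P'\|_1}\Big).\tag{6}$$

Since $V=O(C_0\delta^{-2})$ and $M=O(VL)$, this is at most $\delta$ for large $C$. Taking $u(x)=(b-x)_+$ completes the proof. ∎

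### B.2 Proof of Proposition 3.2

We use the following result [10, 11]. Given a bipartite graph with integer edge weights and a target, one can find a perfect matching of exactly that weight, if one exists, with probability at least $1/2$. The time is polynomial in the size of the graph and the largest absolute weight.

Enumerate the choices $(h^G)_G$. Combine the $g$ group totals into one integer weight, using base $2sH+1$. Also enumerate the cardinality $k$ of the allocation. We may assume that all upper bounds are at most $s$.

Build a bipartite graph as follows. Replace each agent and item by as many copies as its upper bound. Mark as many copies mandatory as its lower bound, and call the rest optional. Replace each allowed pair by two adjacent vertices, one joined to all copies of its agent and the other to all copies of its item. Put the pair's weight on the edges to the agent copies, and weight zero elsewhere. For the agents, add as many dummy vertices as there are agent copies minus $k$, each adjacent to all optional agent copies. Do the same for the items, skipping $k$ if either count is negative.

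Declare a pair selected when its two vertices are not matched to each other. Perfect matchings then represent exactly the feasible allocations of size $k$, with the same weights. Run the exact-weight algorithm for every possible target. There are $(sH)^{O(g)}$ calls, and logarithmically many repetitions of each make all of them succeed with probability at least $2/3$. ∎

### B.3 Proof of Theorem 3.3

Apply Propositions 3.1 and 3.2 with $\delta=\alpha\varepsilon/g$. For an optimal allocation $a$, the menu contains an $a'$ with $D(S(a_G),S(a'_G))\le\delta$ for every $G$.

Fix $b$ and all group totals but one. As a function of the remaining total $x\in\{0,\dots,Ks\}$, the shortfall $(b-W)_+$ is convex, nonincreasing and $\Gamma$-Lipschitz. It therefore equals a constant plus $\sum_jc_j(j-x)_+$, where $c_j\ge0$ and $\sum_jc_j\le\Gamma$.

Group totals are independent, so we may replace their distributions one at a time. This changes $\mathbb E(b-W)_+$ by at most $g\Gamma\delta$. By (1), CVaR changes by at most $\Gamma\varepsilon$.

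Evaluate every menu entry exactly and return the best. Its group distributions are obtained by convolution, and their joint law has at most $(Ks+1)^g$ atoms. For USW, treat all agents as one group. For an integer target $t$, take $\delta=\varepsilon/2$ and use

$$\Pr[S<t]=\mathbb E(t-S)_+-\mathbb E(t-1-S)_+.\tag{7}$$

This proves the theorem. ∎

### B.4 Proof of Theorem 3.4

We may append a constant number of further integer statistics to a signature, by mixed radix as above. If their values are polynomial in the input length and $1/\varepsilon$, the running time remains $T(\varepsilon)$.

**Step 1: a sharper signature.** Write $\sigma^2=\sigma^2(a)$. We claim that, for $K=1$, the conclusion of Proposition 3.1 can be strengthened to

$$|\mathbb Eu(S(a))-\mathbb Eu(S(a'))|\le\frac{\delta}{1+\sigma}\quad\text{for every 1-Lipschitz }u.\tag{8}$$

Let $C_2$ be a large constant. Use the earlier construction with accuracy $\delta^2/(2C_2)$, and append the first twelve cumulants of each $\tilde v_e$, rounded to multiples of $s^{-12}$. If $\sigma\le C_2/\delta$, Case 2 applies and gives (8).

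Otherwise, note that for a Bernoulli variable of mean $p$, the second derivative of the log characteristic function is $-p(1-p)e^{i\omega}/(1-p+pe^{i\omega})^2$. Its thirteenth derivative is therefore $O(p(1-p))$ on $[-1,1]$. On that interval, the log characteristic functions of the two sums differ by $O(s^{-11}+\sigma^2|\omega|^{13})$.

By (4), both moduli are $e^{-\Omega(\sigma^2\omega^2)}$ on $[-\pi,\pi]$. Hence the transforms, and so the point probabilities, differ by $O(\sigma^{-11})$. Chebyshev's inequality with a window of radius $\sigma^4$ gives $\|P-P'\|_1=O(\sigma^{-6})$. Now (6) is $O(\sigma^{-2})$, which proves (8).

**Step 2: tilting.** We construct signatures with the following property. For every $a$ and integer $t\le s$, one of them guarantees that each $a'$ with the same signature satisfies

$$\big|\mathbb E(j-S(a'))_+-\mathbb E(j-S(a))_+\big|\le\varepsilon\Pr[S(a)\le t]\quad\text{for all }j\le t+1.\tag{9}$$

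It suffices to consider integer $j$, by linear interpolation. Each signature records the number of pairs with success probability one. This settles the case $\Pr[S(a)\le t]=0$.

Otherwise, let $P$ be the mass function of $S(a)$. It is log-concave, and its support is an interval. Let $m$ be a mode and put $t_0=\min(t,m)$. Take $\theta=1$ if $t\ge m$, and $\theta=P(t)/P(t+1)\le1$ if $t<m$. Then $t_0$ is a mode of

$$Q(x)=\theta^xP(x)/Z,\qquad Z=\prod_{e\in a}(1-p_e+\theta p_e),$$

where $p_e=\mathbb E\tilde v_e$. This is the law of a sum of independent Bernoulli variables with means $\theta p_e/(1-p_e+\theta p_e)$.

Round $\theta$ up to a power of $1-1/s$. Only polynomially many powers are needed, since every positive value of $P$ is at least $2^{-\mathrm{poly}}$. Rounding changes ratios of values of $Q$ by a factor of at most four. By Chebyshev's inequality, $Q(t_0)=\Omega(1/(1+\sigma_Q))$, where $\sigma_Q^2$ is the variance of $Q$.

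For each candidate $\theta$, apply Step 1 to the tilted variables, with $\delta$ a small constant times $\varepsilon$. Append $\log(1-p_e+\theta p_e)$ to precision $\varepsilon/(50s^2)$. Equal signatures then give $|Z'/Z-1|\le\varepsilon/(10s)$. Moreover,

$$\mathbb E(j-S(a))_+=Z\theta^{-t_0}\,\mathbb E_Qu_j,\qquad u_j(x)=(j-x)_+\theta^{t_0-x},$$

and the same identity holds for $a'$.

The function $u_j$ is 1-Lipschitz on the integers. This is clear if $\theta=1$. Otherwise $t_0=t$, and $u_j(j-y)=\theta^{t+1-j}\,y\theta^{y-1}$ for $y\ge0$. The increments of $y\theta^{y-1}$ are differences of the numbers $\theta^y$ and $y\theta^{y-1}(1-\theta)$, both of which lie in $[0,1]$.

By (8), replacing $Q$ by $Q'$ changes $Z\theta^{-t_0}\mathbb E_Qu_j$ by at most $\varepsilon Z\theta^{-t_0}Q(t_0)/2=\varepsilon P(t_0)/2$. Since $\mathbb E(j-S(a))_+\le(s+1)\Pr[S(a)\le t]$, replacing $Z$ by $Z'$ adds an error of at most $\varepsilon\Pr[S(a)\le t]/2$. This proves (9).

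**Step 3: optimization.** Build the menu of Proposition 3.2 and return its best entry. Let $a$ be optimal, and let $b$ be the maximizer in (1) described in Section 2.2.

For USW, apply (9) with $t=b-1$. Its right side is at most $\varepsilon\alpha$, so the loss in CVaR is at most $\varepsilon$.

For GESW, use $t_G=\lceil b|G|\rceil-1$ in group $G$. Again $\Pr[S(a_G)\le t_G]\le\alpha$. Replace the groups one at a time, conditioning on the minimum utility $c$ of the others and using

$$(b-\min(c,x))_+=(b-c)_++(\min(b,c)-x)_+.$$

The loss is at most $\sum_G\varepsilon/|G|$.

Finally, (7) and (9) give relative error $2\varepsilon$ for a lower tail. For an upper tail, apply the construction to $1-\tilde v_e$ and also record $|a|$. Rescaling $\varepsilon$ by a constant finishes all three parts. ∎

### B.5 Proof of Proposition 4.2

For the target probability, set $\alpha=1/2$ in the definitions below. Put $\Lambda=(2r)^b$. Hidden constants depend only on $\alpha$. Changing the mean of one Bernoulli summand by $\zeta$ changes either objective by at most $\zeta/\alpha$. For CVaR this follows from (2).

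**Step 1: a reference distribution.** Let

$$\lambda=\frac{1-\alpha}{2r},\qquad p_j=\frac{\lambda j}{b},\qquad f(z)=\prod_{j=1}^b(1-p_j+p_jz).$$

Let $S_k$ have generating polynomial $f(z)^r((1+z)/2)^k$. We have $f(0)^r\ge e^{-b}$ and $\prod_jp_j\ge(\lambda/e)^b$. Hence

$$\Pr[S_0=b]\ge f(0)^r\prod_jp_j\ge\Lambda^{-O(1)}.\tag{10}$$

For the target probability take $k=0$.

For CVaR we choose $k$ to make $b$ the $\alpha$-quantile. Markov's inequality gives $\Pr[S_0<b]\ge1-r\lambda>\alpha$. Take $k_0=O(b)$ with $\Pr[S_{k_0}<b]\le\alpha/2$, and set

$$\gamma=\min\{\alpha/2,\ 2^{-k_0}\Pr[S_0=b]/4\}\ge\Lambda^{-O(1)}.$$

Let $k$ be least with $\Pr[S_k<b]\le\alpha-\gamma$. Then $1\le k\le k_0$, and

$$\Pr[S_k\le b]=\Pr[S_{k-1}<b]+\tfrac12\Pr[S_{k-1}=b]\ge\alpha+\gamma.$$

So $b$ is an $\alpha$-quantile of every distribution within total variation distance $\gamma$ of $S_k$.

Let $\tau=F(S_k)$, let $\Phi$ be the generating polynomial of $S_k$, and let $c=\Phi(0)\ge2^{-O(b)}$. Put $\iota=1$ for the target probability and $\iota=2$ for CVaR. For a variable $S$ with generating polynomial $\Psi$, define

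$$Y(S)=[z^{2d}]\,\frac{\Psi(z)}{(1-z)^\iota}.$$

If $\iota=1$, then $Y(S)=\Pr[S<b]$ and $F(S)=1-Y(S)$. If $\iota=2$, then $Y(S)=\mathbb E(b-S)_+$, and $F(S)=b-Y(S)/\alpha$ whenever $b$ is an $\alpha$-quantile of $S$.

**Step 2: a sum of squares.** Let $U$ be the rational power series with $U(0)=1$ and

$$\Phi(z)/(1-z)^\iota=c\,U(z)^2.$$

Work modulo $z^b$, and let $\|\cdot\|$ be the sum of the absolute values of the coefficients. This norm is submultiplicative. We have

$$U(z)^2=(1-z)^{-\iota}(1+z)^k\prod_j\Big(1+\frac{p_jz}{1-p_j}\Big)^r.$$

Thus $|\log U|=O(b)$ on $|z|\le1/2$. Cauchy's estimate gives $\|U\|,\|1/U\|\le2^{O(b)}$.

For $w\in\mathbb Z^d$ define

$$B_w=\sum_{j=1}^dw_j(z^j+z^{2d-j}),\qquad A_w=B_w-\big([z^{2d}]UB_w\big)z^{2d},\qquad R_w=A_w/U.$$

These depend linearly on $w$ and have constant term zero. Also $\|R_w\|\le2^{O(b)}\|w\|_\infty$. The top coefficient of $A_w$ does not affect $[z^{2d}]A_w^2$, because $A_w(0)=0$. Therefore

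$$[z^{2d}]\,U^2R_w=0,\qquad [z^{2d}]\,U^2R_w^2=2\sum_{j<d}w_j^2+4w_d^2.\tag{11}$$

**Step 3: realizing the perturbations.** Let $\eta=(\Lambda H)^{-C}$ for a sufficiently large integer $C$. For $\|w\|_\infty\le H$, let $f_w$ be the polynomial of degree at most $b$ determined by

$$f_w\equiv f\exp(\eta R_w)\pmod{z^b},\qquad f_w(1)=1.$$

Its coefficients are rational, since $R_w(0)=0$ makes the exponential a finite sum. Counting the top coefficient too, $\|f_w-f\|\le4\eta\|R_w\|$.

We show that $f_w$ is the generating polynomial of $b$ independent Bernoulli variables. Put

$$f_w^*(x)=x^bf_w(1-1/x)=\sum_{l=0}^b\big([z^l]f_w\big)(x-1)^lx^{b-l}.$$

This polynomial is monic. The same transformation sends $f$ to $f^*(x)=\prod_j(x-p_j)$, and $|f_w^*-f^*|\le\|f_w-f\|$ on $[0,1]$.

At the points $x_j=\lambda(j+\frac12)/b$, for $0\le j\le b$, the signs of $f^*$ alternate, and

$$|f^*(x_j)|\ge\Big(\frac\lambda{2b}\Big)^bj!\,(b-j)!\ge\Big(\frac\lambda{4e}\Big)^b=\Lambda^{-O(1)}.$$

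For large $C$, the polynomial $f_w^*$ has the same signs there. So it has a root $q_j(w)\in(x_{j-1},x_j)\subset(0,1)$ for each $j$. Undoing the transformation gives

$$f_w(z)=\prod_j\big(1-q_j(w)+q_j(w)z\big).$$

Moreover $|f^*(q_j(w))|\le\|f_w-f\|$, while

$$\prod_{l\ne j}|q_j(w)-p_l|\ge\Big(\frac{\lambda}{2b}\Big)^{b-1}(j-1)!\,(b-j)!\ge\Lambda^{-O(1)}.$$

It follows that

$$\zeta:=rb\max_{j,w}|q_j(w)-p_j|\le\eta\,(\Lambda H)^{O(1)}.\tag{12}$$

For large $C$ we have $\zeta\le\gamma$ in the CVaR case, so $b$ remains an $\alpha$-quantile.

**Step 4: the gap.** First use the exact means $q_j(w^i)$, and put $w=\sum_iw^i$. By linearity, the generating polynomial of $S$ is congruent to $\Phi\exp(\eta R_w)$ modulo $z^b$. Expanding the exponential and using (11),

$$Y(S)=Y(S_k)+c\eta^2\Big(\sum_{j<d}w_j^2+2w_d^2\Big)+\mathrm{err},\qquad |\mathrm{err}|\le c\|U\|^2(\eta\|R_w\|)^3.$$

Since $\|w\|_\infty\le rH$, a large $C$ gives $|\mathrm{err}|\le c\eta^2/2$. Set $\varepsilon=c\eta^2/8$. Then $F(S)=\tau$ if $w=0$, and $F(S)\le\tau-4\varepsilon$ otherwise.

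Next, omit one summand $X$, of mean $p\ge\lambda/b$, from the reference sum $S_k$. The target probability falls by $\Pr[X=1,\ S_0=b]$. This is at least $\Lambda^{-O(1)}$, by the product in (10).

For CVaR, no term of (2) increases. The probability of zero rises from $c\le\alpha-\gamma$ to at least $c+pc$. So the term $x=0$ falls by at least $\min(\gamma,pc)\ge\Lambda^{-O(1)}$.

Omitting more summands cannot help. By (12), perturbing the remaining means recovers at most $\zeta/\alpha$. For large $C$, every sum described in part 3 therefore has $F\le\tau-4\varepsilon$.

Finally, use bisection to compute rationals $p_j(w)\in(0,1)$ within $\alpha\varepsilon/(rb)$ of $q_j(w)$. This changes every objective value by at most $\varepsilon$, which gives the three claims. All numbers involved have bit length polynomial in $r$, $d$ and $\log H$. ∎

### B.6 Proof of Theorem 4.1

Suppose we are given $r$ lists of vectors in $\{-H,\dots,H\}^d$. We ask whether one vector can be selected from each list so that the sum is zero. Apply Proposition 4.2. We use two matching instances. In both, each fair coin is represented by its own agent and item, joined by a pair of success probability $1/2$.

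**Arbitrary lists, with forbidden pairs.** For each list create a selector agent and a closing item. For each vector $w$ in the list create agents $x_1,\dots,x_b$ and items $y_1,\dots,y_b$, and let $y_{b+1}$ denote the closing item. Allow only the following pairs:

- the selector with $y_1$, of value zero;
- $x_j$ with $y_j$, of value zero;
- $x_j$ with $y_{j+1}$, with success probability $p_j(w)$.

In a perfect matching, the selector takes the first item of one vector. This forces all pairs $(x_j,y_{j+1})$ for that vector, and all pairs $(x_j,y_j)$ for the others. So perfect matchings correspond exactly to selections.

**Lists of size two, with all pairs allowed.** For a list $(w,w')$ create agents $x_1,\dots,x_b$ and items $y_1,\dots,y_b$, with indices modulo $b$. Give $(x_j,y_j)$ success probability $p_j(w)$, and give $(x_j,y_{j+1})$ success probability $p_j(w')$. Every pair not yet mentioned has value zero.

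The positive pairs of each list form an even cycle. A perfect matching that uses only positive pairs is therefore a selection. Every other perfect matching is covered by part 3 of Proposition 4.2.

In either instance, if a zero-sum selection exists, every $\varepsilon$-optimal matching has value at least $\tau-2\varepsilon$. It must then represent a zero-sum selection. Checking the returned matching decides the list problem.

**Part 1.** Given an instance $w_1,\dots,w_r$ of Partition, use $d=1$, the lists $(w_i,-w_i)$ and the second construction. The reduction takes polynomial time, and the target is $b=3$.

**Parts 2 and 3.** Consider systems of at most $\nu$ equations $x_i+x_j+x_l=1$ in $\nu$ Boolean variables. Under ETH there is a constant $c_0>0$ such that their solvability cannot be decided in time $O(2^{c_0\nu})$. This follows from the sparsification lemma [13] and the linear-size reduction from 3-SAT to positive 1-in-3-SAT [14].

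We convert such a system to lists by the usual split-and-list method (see, e.g., [15]). Divide the equations into $d$ blocks of size at most $\lceil\nu/d\rceil$. Within each block, add them with multipliers $1,4,4^2,\dots$. Each residual lies in $\{-1,0,1,2\}$, so a combined equation holds exactly when all its constituents hold.

Divide the variables into $r$ blocks of size at most $\lceil\nu/r\rceil$. For each block, list the contributions of all its assignments to the $d$ combined equations. Subtract the right-hand side from the vectors of the first list. The system is solvable exactly when a zero-sum selection exists. Each list has at most $2^{\lceil\nu/r\rceil}$ entries, and we may take $H=4^{\lceil\nu/d\rceil}$. Hence

$$\log(1/\varepsilon)=O\big(d\log(2r)+\nu/d\big).$$

For part 2, suppose such an algorithm exists, and let $c_1\ge1$ bound the degree of its polynomial factor. Fix an integer $r>2c_1/c_0$, take $d=\lceil\sqrt\nu\rceil$, and use the first construction. The instance has length $2^{\nu/r}\nu^{O(1)}$ and can be built in that much time. Also $\log^2(1/\varepsilon)=O(\nu)$. The system is therefore decided in time $2^{c_1\nu/r+o(\nu)}$, contradicting ETH.

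For part 3, take $r=\nu$ and $d=\lceil\sqrt{\nu/\log\nu}\rceil$, and use the second construction. The instance has length $\nu^{O(1)}$, and $\log(1/\varepsilon)=O(\sqrt{\nu\log\nu})$. Thus $\log^2(1/\varepsilon)/\log\log(1/\varepsilon)=O(\nu)$, and the assumed algorithm would decide the system in time $2^{o(\nu)}$. This again contradicts ETH. ∎
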